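# How Much Is a Biased Truncated Trace Worth?

Claude

*Autonomous unpublished manuscript*

# The Minimax Regret of Test-Time Compute Allocation for Every Bias Profile

## Abstract

An allocator that runs a reasoning model at one token budget can also score prefixes of the trace, which gives free but biased feedback about all smaller budgets. A recent analysis bounds the regret by trusting or ignoring each budget's free feedback, and asks whether this is optimal. We determine the minimax regret up to logarithmic factors, for every profile of bias bounds. With $K$ budgets, $d$ features, $T$ i.i.d. queries and a common bias bound $\delta$, it is the smaller of $T$ and

$$\sqrt{dT}+\min\Big\{\sqrt d\,\delta T,\ \ \sqrt{\delta}\,(dK)^{1/4}T^{3/4},\ \ \sqrt{dKT}\Big\}.$$

The middle term comes from a third option: the damage that bias does to a least-squares fit can be repaired at a statistical cost well below $d$ parameters. Our upper bound needs no context-diversity assumption and allows the bias to depend on the history. The lower bound holds even with diverse contexts and a fixed bias. The repair step uses exhaustive search. Without it, the algorithm runs in polynomial time and still improves the earlier bound.

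## 1 Introduction

Choosing a reasoning budget for each query is a contextual bandit problem with extra feedback. A rollout at level $k$ of a budget ladder gives an unbiased *native* score for that level. Cutting it short gives a *truncated* score for each level $j<k$. Anonymous (2026) measured the discrepancy between the two kinds of score and modeled it as a bias of unknown sign and size at most $\delta_j$.

The main theorem of that paper (its Theorem 8) is a regret bound minimized over sets of trusted levels. Its two extremes are $\widetilde O(d\sqrt{KT})$, using native scores alone, and $\widetilde O((\sqrt{dT}+\delta_{\max}T)/\sigma)$, using all scores. Here $\sigma^2\le1/d$ is an assumed lower bound on the eigenvalues of the feature covariance. Its Remark 15 leaves two questions open: whether this is the best interpolation between the channels, and whether the factor $\sqrt K$ is necessary under nested feedback. We answer both.

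**Our contributions are the following.**

1. **A sharper bound under weaker assumptions** (§4). Theorem 1 removes $\sigma$, saves a factor of at least $\sqrt d$ in both statistical terms, and minimizes over three classes of levels instead of two.
2. **Repair of a biased level** (§5). Correcting a level to accuracy $\Delta$ costs about $d\delta_k^2/\Delta^2$ parameters. This produces a $T^{3/4}$ phase, in which the regret can be polynomially smaller than both sharpened extremes.
3. **A matching lower bound** (§6). Theorem 2 covers every bias profile. For a common bias bound, the full $\sqrt{dKT}$ is unavoidable, up to logarithms, once $\delta^2T\ge dK$.

**What we do not claim.** The model is due to Anonymous (2026). The native rate $\sqrt{dKT}$ is classical, and §2 credits the tools we use. Our results concern worst-case rates, and we report no experiments.

## 2 Related Work

**Graph feedback and ordered arms.** Without contexts or bias, a ladder has regret $\widetilde\Theta(\sqrt T)$ (Alon et al., 2015; Zhao & Chen, 2019). Adversarially ordered contexts can bring back the dependence on $K$ (Wen et al., 2024). For auctions, Han et al. (2020) avoid this by playing the most informative surviving action and using the exchangeability of i.i.d. contexts. Lemma 6 is a matrix version of their idea.

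**Biased auxiliary observations.** Biased data with a known bias bound appear in multi-fidelity bandits (Kandasamy et al., 2016) and in bandits with offline data (Cheung & Lyu, 2024; Han et al., 2026). In those settings the biased samples are bought separately or given in advance. Castiglioni et al. (2026) show that misspecification $\epsilon$ on the edges of a non-contextual feedback graph adds $O(\epsilon T)$ regret. Sridhar et al. (2026) give upper bounds for contextual graph feedback with surrogate rewards, in terms of the regret of a regression oracle. We know of no earlier characterization for the present model.

**Misspecified linear models.** A uniform error $\epsilon$ can be amplified to $\sqrt d\,\epsilon$, as nearly orthogonal features show (Du et al., 2020; Lattimore et al., 2020). Neu & Olkhovskaya (2020, Appendix C) obtain the rate $\sqrt{dT}+\sqrt d\,\epsilon T$ under full information. This corresponds to our all-trusted case, with more feedback than a ladder provides.

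The closest work on the estimation side is the *disagreement-based regression* of Amortila et al. (2024). It avoids amplification at a statistical cost of $\log|F|$ for a class $F$, and we use it as a subroutine. Applied directly to $K$ linear models it costs $dK$ parameters, which is no better than ignoring the free feedback. Our improvement comes from first making the class much smaller.

**Other borrowed tools.** We shrink the class with a one-bit Gaussian sketch (Plan & Vershynin, 2013; Zandieh et al., 2024). Making the design independent of the noise goes back to Auer (2002) and Chu et al. (2011), whose methods give the native rate. Our native exploration rule follows Zanette et al. (2021). The induction comparing estimated and true gaps is in the style of Simchi-Levi & Xu (2022).

## 3 Setup

**Ladder and feedback.** There are $K\ge2$ levels with known costs $c_1<\dots<c_K$. In round $t\le T$, a context $x_t$ is drawn from an unknown law $P$, independently of the past $\mathcal F_{t-1}$. Its features $\phi_t=\phi(x_t)\in\mathbb R^d$ have norm at most 1, and $d\ge2$. The learner picks a level $k_t$ and observes

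$$Y_t(j)=q_j(x_t)+b_{t,j}+\eta_{t,j}\qquad\text{for all }j\le k_t .$$

**Utility.** For a known $\lambda\ge0$, define

$$u_k(x)=q_k(x)-\lambda c_k,\qquad g_k(x)=\max_ju_j(x)-u_k(x),\qquad R_T=\sum_{t\le T}g_{k_t}(x_t).$$

**Assumption 1** (Bounded truncation bias). The bias $b_{t,j}$ is determined by $(\mathcal F_{t-1},x_t,k_t)$. It satisfies $b_{t,k_t}=0$ and $|b_{t,j}|\le\delta_j$, for known $\delta_1,\dots,\delta_K$. The noise satisfies $\mathbb E[e^{a\eta_{t,j}}\mid\mathcal F_{t-1},x_t,k_t]\le e^{a^2/8}$ for all real $a$.

Scores in $[0,1]$ satisfy the noise condition. Scores from the same round may be arbitrarily dependent.

**Assumption 2** (Realizability). We have $q_k(x)=\langle\phi(x),\theta_k\rangle\in[0,1]$, with $\|\theta_k\|\le S$ for a known $S\ge1$.

These correspond to Assumptions 2 and 3 of Anonymous (2026). We drop their Assumption 4, context diversity.

**Notation.** The letters $C,c$ denote positive universal constants. For a failure probability $\alpha\in(0,1)$, put $\ell=\lceil\log(4dKTS/\alpha)\rceil$. A maximum over the empty set is zero.

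## 4 How Large Is the Minimax Regret?

**The rate.** Minimizing over partitions of $[K]$ into *trusted*, *repaired* and *native* levels, define

$$\Psi=\sqrt{dT}+\min_{(\mathcal T,\mathcal R,\mathcal N)}\Big\{\underbrace{\sqrt d\,T\max_{k\in\mathcal T}\delta_k}_{\text{trusted}}+\underbrace{\Big(d\sum_{k\in\mathcal R}\delta_k^2\Big)^{1/4}T^{3/4}}_{\text{repaired}}+\underbrace{\sqrt{d|\mathcal N|T}}_{\text{native}}\Big\}.\tag{1}$$

**Theorem 1** (Upper bound). *Under Assumptions 1 and 2, for every $\lambda\ge0$, the algorithm REPAIR of Appendix A satisfies, with probability at least $1-\alpha$,*

$$R_T\le C\ell^3\min\{T,\Psi\}.$$

*For any partition with $\mathcal R=\emptyset$, there is a choice of inputs for which REPAIR runs in polynomial time and satisfies this bound with (1) evaluated at that partition.*

**Theorem 2** (Lower bound). *Let $\delta_1,\dots,\delta_K\ge0$ be arbitrary and let $\lambda(c_K-c_1)\le1/4$. Suppose that $S\ge\sqrt d$ or $T\ge d^2K$. For every algorithm there is an instance satisfying Assumptions 1 and 2 on which*

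$$\mathbb ER_T\ge\frac{c\,\min\{T,\Psi\}}{\sqrt{\log(dK)}}.$$

*The instance has Bernoulli scores, a time-invariant bias, and $\mathbb E[\phi\phi^\top]\succeq I/(24d)$. The algorithm may be told $P$.*

Taking $\alpha=1/(2T)$ shows that, under the conditions of Theorem 2, **the minimax expected regret is $\widetilde\Theta(\min\{T,\Psi\})$**.

**Corollary 3** (Four phases). *If every $\delta_k$ equals $\delta$, then $\Psi$ has the following order.*

| Range of $\delta^2T$ | Order of $\Psi$ |
|---|---|
| at most $\max\{1,d/K\}$ | $\sqrt{dT}$ |
| from $1$ to $K/d$ (only if $K>d$) | $\sqrt d\,\delta T$ |
| from $\max\{K/d,\,d/K\}$ to $dK$ | $\sqrt\delta\,(dK)^{1/4}T^{3/4}$ |
| at least $dK$ | $\sqrt{dKT}$ |

*Proof.* Every partition has a class with at least $K/3$ levels, so using a single class loses only a constant factor. With $h=\delta^2T$, this gives $\Psi/\sqrt T\asymp\sqrt d+\min\{\sqrt{dh},(dKh)^{1/4},\sqrt{dK}\}$. Comparing the terms gives the table. □

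**Comparison with the earlier bound.** For $T\ge d$ and a constant regularizer, the confidence radius $\beta_T$ of Anonymous (2026) is at least of order $\sqrt d$. Also $1/\sigma\ge\sqrt d$. Their all-pooled bound is therefore at least of order $d\sqrt T+\sqrt d\,\delta_{\max}T$. Their trust-set expression (14) is at least of order $d\sqrt{KT}$ for every trust set, because either that set or its complement has at least $K/2$ levels. In contrast,

$$\Psi\le\sqrt{dT}+\min\{\sqrt d\,\delta_{\max}T,\ \sqrt{dKT}\}.\tag{2}$$

So Theorem 1 is never worse, up to logarithms, even in its polynomial-time form.

The gain goes beyond (2). With a common bias bound and $T=K/\delta^2$, the right side of (2) has order $\sqrt{dKT}$, which suggests that the free feedback is useless. In fact $\Psi\asymp\sqrt{dT}+d^{1/4}\sqrt{KT}$ there, which is smaller by a factor of order $\min\{d^{1/4},\sqrt K\}$.

## 5 What Repairing a Level Buys

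**An effective dimension for each level.** For a target accuracy $\Delta>0$, put

$$s_k(\Delta)=\min\Big\{d,\Big\lfloor\frac{d\delta_k^2}{\Delta^2}\Big\rfloor\Big\},\qquad D^\star=\inf_{\Delta>0}\Big\{T\Delta^2+d+\sum_ks_k(\Delta)\Big\}.\tag{3}$$

We trust level $k$ if $s_k=0$, learn it natively if $s_k=d$, and repair it otherwise.

**Lemma 4** (Two forms of the rate). $\Psi/4\le\sqrt{TD^\star}\le\sqrt2\,\Psi$.

The rest of this section and §6 explain where (3) comes from. All proofs are in Appendix B.

**The ladder pays for $d$ dimensions once.** Suppose each context has a menu of plausible levels and we play the highest. The Gram matrices of the levels are then nested, and their log-determinants telescope. After $n$ rounds, the noise in all estimates on the menu has mean square $\widetilde O(d/n)$, with no eigenvalue assumption. Bias adds an error of order at most $\sqrt d\,\delta_k$, which is below $\Delta$ for a trusted level.

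**The effect of bias has a short description.** In whitened coordinates, the bias moves the least-squares estimate by a vector of norm at most $\delta_k\sqrt n$. A typical whitened feature has norm about $\sqrt{d/n}$. So $\widetilde O(s_k)$ signs of Gaussian projections determine their inner product to accuracy about $\Delta$. We enumerate the sign patterns and select one by disagreement-based regression on fresh, equally biased data. This adds $\widetilde O(s_k/n)$ to the mean squared error. Only the displacement caused by bias is sketched. The noise is controlled pointwise, so it is not charged once per level.

**Origin of the exponent $3/4$.** If all $K$ levels are repaired, (3) balances $T\Delta^2$ against $Kd\delta^2/\Delta^2$. The solution has $T\Delta=\sqrt\delta\,(dK)^{1/4}T^{3/4}$.

## 6 Why No Allocator Does Better

**Each level hides about $s_k$ signs.** Give level $k$ its own random orthonormal set of about $s_k$ contexts. On each, its utility is above or below a common baseline by about $\Delta$, according to an unknown sign. Linearity makes these signs affect other contexts as well, but only by about $\Delta\sqrt{s_k/d}\le\delta_k$. The bias can erase this effect from the truncated scores.

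**Native pulls do not recover the signs faster.** A native score is unbiased, but it concerns a single level. By Bessel's inequality it carries $O(\Delta^2)$ information about all that level's signs together. Learning the signs therefore takes about $\sum_ks_k/\Delta^2$ rounds, each costing about $\Delta$. This is the balance in (3).

## 7 Limitations

**Computation.** Repairing level $k$ searches $2^{O(s_k\ell)}$ candidates. We do not know whether the $T^{3/4}$ phase is attainable in time polynomial in $d$. **Logarithms.** The two bounds differ by $O(\ell^3\sqrt{\log(dK)})$, and our constants are large. We predict no practical gain on a five-level ladder. **Model.** As in the earlier theorem, contexts are i.i.d., qualities are linear, and valid bias bounds are known. **Cost weight.** The lower bound restricts $\lambda$. Some restriction is necessary, because the cheapest level is always optimal when $\lambda$ is large enough.

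## 8 Conclusion

At accuracy $\Delta$, a level with bias bound $\delta_k$ costs an allocator $\min\{d,\lfloor d\delta_k^2/\Delta^2\rfloor\}$ parameters beyond the $d$ shared by the ladder. This count determines the minimax regret up to logarithms. Trusting and ignoring the free feedback are its two endpoints, and the values between them give the $T^{3/4}$ phase.

## AI Use Statement

This paper and its proofs were written by an AI model. The proofs have not been formally verified.

## A Algorithm

### A.1 Inputs

REPAIR takes a number $\Delta>0$ and integers $s_k\in\{s_k(\Delta),d\}$. Put

$$\mathcal T=\{k:s_k=0\},\quad\mathcal R=\{k:0<s_k<d\},\quad\mathcal N=\{k:s_k=d\},\quad D=T\Delta^2+d+\sum_ks_k.$$

By (3),

$$\delta_k\le\Delta/\sqrt d\ \text{ on }\mathcal T,\qquad 0<\delta_k\le\Delta\ \text{ and }\ d\delta_k^2\le2s_k\Delta^2\ \text{ on }\mathcal R.\tag{4}$$

Levels with $\lambda(c_k-c_1)>1$ are never optimal, and we delete them at the start. All gaps are then at most 2, including gaps computed from $[0,1]$-valued estimates. Ties are broken by index. We write $\operatorname{clip}$ for projection onto $[0,1]$, and $\|\phi\|_A^2=\phi^\top A\phi$.

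### A.2 Estimating every level on a menu

A *menu* $M$ assigns a nonempty set of levels $M(x)$ to each context. Let $\bar k(x)=\max M(x)$ and $O_k=\{x:\bar k(x)\ge k\}$. For a set $J$ of rounds in which level $k$ was observed, the *ridge fit* is

$$V=S^{-2}I+\sum_{t\in J}\phi_t\phi_t^\top,\qquad\bar q(x)=\phi(x)^\top V^{-1}\sum_{t\in J}\phi_tY_t(k),\qquad\psi(x)=V^{-1/2}\phi(x).\tag{5}$$

The routine FIT$(M,n)$ runs three blocks of $n$ rounds and always plays in $M(x_t)$. Put $\beta=1+\sqrt\ell$ and $\kappa=\beta+\Delta\sqrt{n/d}$.

**Block 1: native levels.** Let $U_{k,t}$ be the matrix in (5) for the earlier rounds of this block in which $k$ was played. Play the level $k\in M(x_t)\cap\mathcal N$ that maximizes $\|\phi_t\|_{U_{k,t}^{-1}}$. If that set is empty, play $\bar k(x_t)$. For $k\in\mathcal N$, output the clipped ridge fit $\hat q_k$ on the rounds of this block with $k_t=k$.

**Block 2: pooled fits.** Play $\bar k(x_t)$. For every $k$, let $V_k,\bar q_k,\psi_k$ be given by (5) on the rounds of this block with $x_t\in O_k$. Define

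$$w(x)=\min\{1,\|\psi_{\bar k(x)}(x)\|\},\qquad\tau(x)=\kappa w(x)+\Delta.$$

For $k\in\mathcal T$, output $\hat q_k=\operatorname{clip}\bar q_k$.

**Block 3: repair.** For each $k\in\mathcal R$, draw $r_k=51s_k\ell$ independent vectors $G_{k,i}\sim N(0,I_d)$. For $\xi\in\{\pm1\}^{r_k}$, put

$$v_{k,\xi}=\frac{\delta_k\sqrt{\pi n/2}}{r_k}\sum_i\xi_iG_{k,i},\qquad F_k=\Big\{\operatorname{clip}\big(\bar q_k-\langle\psi_k,v_{k,\xi}\rangle\big):\xi\in\{\pm1\}^{r_k}\Big\}.$$

Play $\bar k(x_t)$ for $n$ more rounds. For $f,f'\in F_k$, define

$$h_{f,f'}=(f-f')\,\mathbf 1_{O_k}\,\mathbf 1\{|f-f'|>4\tau\},\qquad\Lambda_k(f,f')=\sum_th_{f,f'}(x_t)\Big(\frac{f(x_t)+f'(x_t)}2-Y_t(k)\Big),$$

where the sum runs over the rounds of this block with $x_t\in O_k$. Output

$$\hat q_k\in\arg\min_{f\in F_k}\max_{f'\in F_k}\Lambda_k(f,f').$$

This selection rule is that of Amortila et al. (2024), with a context-dependent threshold.

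The routine MEDFIT$(M,n)$ runs FIT$(M,n)$ a total of $32\ell+1$ times and returns the pointwise median for each level. It takes $Qn$ rounds, where $Q=3(32\ell+1)$.

### A.3 The algorithm

Let $\Gamma=\lceil32C_0\ell^2D\rceil$, where $C_0$ is the universal constant of Proposition 9. Start with $\hat q^{\,0}_k\equiv0$. For epochs $m=0,1,\dots$, do the following until round $T$.

1. Put $\gamma_m=2^{-m}$. Let $\hat g^{\,m}_k(x)$ be the gap of level $k$ under the estimated utilities $\hat q^{\,m}_k(x)-\lambda c_k$.
2. For $j=0,\dots,m+1$, run MEDFIT$(M_{m,j},n_{m,j})$ and call its output $\hat q^{\,m,j}$, where
$$M_{m,j}(x)=\{k:\hat g^{\,m}_k(x)\le2^j\gamma_m\},\qquad n_{m,j}=32(m+2)\Gamma\,4^m2^{-j}.$$
3. Set $\hat q^{\,m+1}_k(x)=\hat q^{\,m,j}_k(x)$ for the least $j$ with $k\in M_{m,j}(x)$.

Each menu contains the level with the best estimated utility, and $M_{m,m+1}$ contains all levels. So these steps are well defined.

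## B Proofs

In B.1–B.3 we analyze one call of FIT$(M,n)$ with $n\le T$, conditionally on the history before the call. The context $x\sim P$ is a fresh draw, independent of everything else. The symbols $\mathbb P$ and $\mathbb E$ include this draw, while $\mathbb E_x$ averages over it alone. Put $\epsilon=e^{-2\ell}$, so that $Kn\epsilon\le1/n$.

### B.1 Ridge fits on a ladder

**Lemma 5** (Separating bias from noise). *For any ridge fit of level $k$ in Block 1 or 2, let $v=V^{-1/2}\sum_{t\in J}\phi_tb_{t,k}$. Then $\|v\|\le\delta_k\sqrt n$, with $v=0$ in Block 1, and*

$$\mathbb P\big(|\bar q(x)-\langle\psi(x),v\rangle-q_k(x)|>\beta\|\psi(x)\|\big)\le2\epsilon.$$

*Proof.* Let $\Phi$ have rows $\phi_t^\top$, $t\in J$. Since $\Phi^\top\Phi\preceq V$, the matrix $V^{-1/2}\Phi^\top$ has operator norm at most 1. This bounds $\|v\|$. Next,

$$\bar q(x)-\langle\psi(x),v\rangle-q_k(x)=\sum_{t\in J}\big(\phi(x)^\top V^{-1}\phi_t\big)\eta_{t,k}-S^{-2}\phi(x)^\top V^{-1}\theta_k.$$

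The last term is at most $\|\psi(x)\|$ in absolute value, because $V\succeq S^{-2}I$ and $\|\theta_k\|\le S$.

The actions in either block depend only on that block's contexts. Condition on these contexts and on $x$. This fixes the weights in the sum, whose squares add up to at most $\|\psi(x)\|^2$. It also preserves the noise condition, because later contexts and $x$ are independent of $\mathcal F_t$. By the Chernoff bound, the sum exceeds $\sqrt\ell\,\|\psi(x)\|$ in absolute value with probability at most $2e^{-2\ell}$. □

**Lemma 6** (Widths). *Let $U_k$ be the final matrices of Block 1, and put $a(x)=\min\{1,\max_{k\in M(x)\cap\mathcal N}\|\phi(x)\|_{U_k^{-1}}\}$. Then*

$$\mathbb E\,a(x)^2\le4d|\mathcal N|\ell/n,\qquad\mathbb E\,w(x)^2\le4d\ell/n.$$

*Moreover, $\min\{1,\|\psi_k(x)\|\}\le w(x)$ for $x\in O_k$.*

*Proof.* *Native levels.* Define $a_t$ like $a$, using the matrices $U_{k,t}$. We use the elliptical potential argument (Abbasi-Yadkori et al., 2011). A play of $k$ multiplies $\det U_{k,t}$ by $1+\|\phi_t\|^2_{U_{k,t}^{-1}}$, and $\min\{1,y\}\le2\log(1+y)$ for $y\ge0$. Hence

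$$\sum_ta_t(x_t)^2\le2d|\mathcal N|\log(1+nS^2)\le4d|\mathcal N|\ell.$$

Since $a\le a_t$ pointwise and $x_t$ is independent of $a_t$, we have $\mathbb Ea(x)^2\le\mathbb Ea_t(x_t)^2$. Averaging over $t$ gives the first bound.

*Pooled levels.* Number the contexts of Block 2 as $x_1,\dots,x_n$, and put $x_{n+1}=x$. Let

$$W_k=S^{-2}I+\sum_{t\le n+1:\ \bar k(x_t)\ge k}\phi_t\phi_t^\top,\qquad W_{K+1}=S^{-2}I.$$

With $y=\|\psi_{\bar k(x)}(x)\|^2$, the Sherman–Morrison formula gives $\phi(x)^\top W_{\bar k(x)}^{-1}\phi(x)=y/(1+y)\ge w(x)^2/2$. The $n+1$ contexts are exchangeable, so

$$\frac{n+1}2\,\mathbb Ew(x)^2\le\mathbb E\sum_{t\le n+1}\phi_t^\top W_{\bar k(x_t)}^{-1}\phi_t=\mathbb E\sum_k\operatorname{tr}\big(W_k^{-1}(W_k-W_{k+1})\big).$$

For $A\succeq B\succ0$, applying $1-\mu\le-\log\mu$ to the eigenvalues of $A^{-1}B$ gives $\operatorname{tr}(A^{-1}(A-B))\le\log\det A-\log\det B$. The sum therefore telescopes to at most $d\log(1+(n+1)S^2)\le2d\ell$.

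The final claim holds because $V_k\succeq V_{\bar k(x)}$ when $k\le\bar k(x)$. □

### B.2 Repair

**Lemma 7** (A short list contains a good predictor). *For $k\in\mathcal R$ there is an $f_k^\star\in F_k$, determined before the rounds of Block 3, such that the set*

$$B_k=\{x\in O_k:|f_k^\star(x)-q_k(x)|>\kappa w(x)\}$$

*satisfies $\mathbb E\,P(B_k)\le4\epsilon$.*

*Proof.* Condition on Blocks 1 and 2. Let $v$ be the vector of Lemma 5 for the pooled fit of level $k$, and put $\rho=\delta_k\sqrt n\ge\|v\|$. For the analysis only, draw signs $\xi_i$ so that the pairs $(G_{k,i},\xi_i)$ are independent and

$$\mathbb E[\xi_i\mid G_{k,i}]=(\|v\|/\rho)\operatorname{sign}\langle G_{k,i},v\rangle.$$

Rotational invariance gives $\mathbb E[\xi_iG_{k,i}]=\sqrt{2/\pi}\,v/\rho$. Hence $\mathbb Ev_{k,\xi}=v$.

Fix a unit vector $z$ and let $X=\xi_i\langle G_{k,i},z\rangle$. For an independent uniform sign $\zeta$, the product $\zeta X$ is standard normal. Symmetrization gives $\mathbb Ee^{y(X-\mathbb EX)}\le\mathbb Ee^{2y\zeta X}=e^{2y^2}$ for all real $y$. So $\langle z,v_{k,\xi}-v\rangle$ is sub-Gaussian with variance proxy $2\pi\rho^2/r_k$. By (4),

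$$\mathbb P\big(|\langle z,v_{k,\xi}-v\rangle|>\Delta\sqrt{n/d}\big)\le2\exp\Big(-\frac{r_k\Delta^2}{4\pi d\delta_k^2}\Big)\le2e^{-51\ell/(8\pi)}\le2\epsilon.$$

Apply this in the direction of $\psi_k(x)$, remove the conditioning, and combine with Lemma 5. With probability at least $1-4\epsilon$,

$$|\bar q_k(x)-\langle\psi_k(x),v_{k,\xi}\rangle-q_k(x)|\le\kappa\|\psi_k(x)\|.$$

For $x\in O_k$, the clipped error is then at most $\min\{1,\kappa\|\psi_k(x)\|\}\le\kappa w(x)$.

The signs $\xi$ do not depend on $x$. Thus the exceptional set of the candidate indexed by $\xi$ has expected $P$-measure at most $4\epsilon$. Let $f_k^\star$ be the candidate whose exceptional set has the smallest $P$-measure. □

The next proof adapts the argument of Amortila et al. (2024) to history-dependent bias and an exceptional set.

**Lemma 8** (Selection). *For $k\in\mathcal R$, let $h_k=h_{\hat q_k,f_k^\star}$. Then $|\hat q_k-q_k|\le5\tau+|h_k|$ on $O_k\setminus B_k$, and*

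$$\mathbb Eh_k(x)^2\le Cs_k\ell/n+(4n+1)\epsilon.$$

*Proof.* On $O_k$ we have $|\hat q_k-f_k^\star|\le4\tau+|h_k|$ by the definition of $h_k$. This gives the first claim.

For the second, condition on everything before the rounds of Block 3. For $f\in F_k$ write $h_f=h_{f,f_k^\star}$, and let

$$A_f=\sum_t\big(h_f(x_t)^2/4-h_f(x_t)\eta_{t,k}\big),$$

where rounds with $x_t\notin O_k$ contribute zero. We have $|h_f|\le1$, and $e^{-y/8}\le1-y/9$ on $[0,1]$. Applying the noise condition round by round gives

$$\mathbb Ee^{-A_f}\le\big(\mathbb E_xe^{-h_f^2/8}\big)^n\le\exp\big(-n\,\mathbb E_xh_f^2/9\big).$$

Put $L=r_k+2\ell\le53s_k\ell$. By Markov's inequality and a union bound over the at most $2^{r_k}$ candidates, with probability at least $1-\epsilon$,

$$A_f\ge n\,\mathbb E_xh_f^2/9-L\qquad\text{for all }f\in F_k.\tag{6}$$

Suppose also that no context of Block 3 lies in $B_k$. By Lemma 7, this fails with unconditional probability at most $4n\epsilon$. Whenever $h_f(x_t)\ne0$, (4) then gives

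$$|f_k^\star(x_t)-q_k(x_t)-b_{t,k}|\le\tau(x_t)\le|h_f(x_t)|/4.$$

In such a round $(f+f_k^\star)/2=f_k^\star+h_f/2$ at $x_t$. Therefore $\Lambda_k(f,f_k^\star)\ge A_f$.

The function $\Lambda_k$ is antisymmetric, so (6) gives $\max_f\Lambda_k(f_k^\star,f)\le L$. By the choice of $\hat q_k$,

$$n\,\mathbb E_xh_k^2/9-L\le\Lambda_k(\hat q_k,f_k^\star)\le\max_f\Lambda_k(\hat q_k,f)\le L.$$

Thus $\mathbb E_xh_k^2\le18L/n$. On the two failure events we use $|h_k|\le1$. □

### B.3 The guarantee for one menu

For estimates $\hat q$, let $Z(x)=\max_{k\in M(x)}|\hat q_k(x)-q_k(x)|$.

**Proposition 9** (Estimation on a menu). *The output of FIT satisfies $\mathbb EZ(x)^2\le C_0\ell^2D/n$ for a universal constant $C_0$. The output of MEDFIT satisfies $\mathbb E_xZ(x)^2\le\Gamma/n$ with probability at least $1-e^{-\ell}$.*

*Proof.* *Step 1: one run.* If $k\in M(x)$, then $x\in O_k$. Outside an event of probability at most $4K\epsilon$, the error of every $k\in M(x)$ is at most

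- $\beta a(x)$ if $k\in\mathcal N$, by Lemma 5;
- $(\beta+\delta_k\sqrt n)w(x)\le\tau(x)$ if $k\in\mathcal T$, by Lemmas 5 and 6 and (4);
- $5\tau(x)+|h_k(x)|$ if $k\in\mathcal R$, by Lemmas 7 and 8.

Since $Z\le1$ always,

$$\mathbb EZ^2\le\beta^2\,\mathbb Ea^2+50\,\mathbb E\tau^2+2\sum_{k\in\mathcal R}\mathbb Eh_k^2+4K\epsilon.$$

Lemma 6 gives $\mathbb E\tau^2\le8\kappa^2d\ell/n+2\Delta^2\le C(d\ell^2/n+\ell\Delta^2)$. Using Lemmas 6 and 8 for the other terms, and $Kn\epsilon\le1/n$, we get

$$\mathbb EZ^2\le\frac{C\ell^2}n\Big(d|\mathcal N|+d+n\Delta^2+\sum_{k\in\mathcal R}s_k\Big)\le\frac{C_0\ell^2D}n.$$

*Step 2: the median.* Let $r=32\ell+1$. Call run $i$ good if its error $Z_i$ satisfies $\mathbb E_xZ_i^2\le8C_0\ell^2D/n$. Given the earlier runs, each run is good with probability at least $7/8$. By the Azuma–Hoeffding inequality, at least $3r/4$ runs are good, except with probability $e^{-r/32}\le e^{-\ell}$.

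Fix $x$ and a level at which the median has error $Z(x)$. At least half the runs have at least that error at that level. So at least $r/4$ good runs have $Z_i(x)\ge Z(x)$. It follows that $Z^2\le(4/r)\sum_{i\text{ good}}Z_i^2$ pointwise. Taking $\mathbb E_x$ finishes the proof. □

### B.4 Proof of Lemma 4

Given a partition, put $A=d\max_{\mathcal T}\delta_k^2$ and $B=(d\sum_{\mathcal R}\delta_k^2/T)^{1/2}$. If $\Delta^2>\max\{A,B\}$, then $s_k(\Delta)=0$ on $\mathcal T$ and $\sum_{\mathcal R}s_k(\Delta)\le TB$. Letting $\Delta^2$ decrease to $\max\{A,B\}$ gives $D^\star\le d+d|\mathcal N|+TA+2TB$. Hence $\sqrt{TD^\star}\le\sqrt2\,\Psi$.

Conversely, fix $\Delta$, and take the partition and the value $D$ of A.1 with $s_k=s_k(\Delta)$. By (4), each of $d$, $d|\mathcal N|$ and $Td\max_{\mathcal T}\delta_k^2$ is at most $D$. Also,

$$dT\sum_{\mathcal R}\delta_k^2\le2T\Delta^2\sum_{\mathcal R}s_k\le D^2.$$

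So each of the four terms in (1) is at most $\sqrt{TD}$. □

### B.5 Proof of Theorem 1

At most $T$ calls of MEDFIT are completed. With probability at least $1-Te^{-\ell}\ge1-\alpha/2$, all of them satisfy the bound of Proposition 9. Steps 1 and 2 take place on this event.

*Step 1: an invariant.* We claim that at the start of epoch $m$ there is a function $H_m\ge0$, determined by the past, such that

$$|\hat q^{\,m}_k(x)-q_k(x)|\le g_k(x)/4+H_m(x)\ \text{ for all }k,x,\qquad\mathbb E_xH_m\le\gamma_m.\tag{7}$$

For $m=0$, take $H_0=1$. Now assume (7). The largest estimated utility at $x$ is then within $H_m(x)$ of the largest true utility. Hence

$$\tfrac34g_k-2H_m\le\hat g^{\,m}_k\le\tfrac54g_k+2H_m.\tag{8}$$

Let $Z_j$ be the error of $\hat q^{\,m,j}$ on the menu $M_{m,j}$. The least $j$ with $k\in M_{m,j}(x)$ satisfies $2^j\gamma_m\le\gamma_m+2\hat g^{\,m}_k(x)$. For this $j$, the AM–GM inequality and (8) give, at $x$,

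$$|\hat q^{\,m+1}_k-q_k|\le Z_j\le\frac{2^j\gamma_m}{16}+\frac{4Z_j^2}{2^j\gamma_m}\le\frac5{32}g_k+H_{m+1},$$

where

$$H_{m+1}=\frac{H_m}4+\frac{\gamma_m}{16}+\sum_{i=0}^{m+1}\frac{4Z_i^2}{2^i\gamma_m}.$$

Since $\mathbb E_xZ_i^2\le\Gamma/n_{m,i}$, we have $\mathbb E_xH_{m+1}\le(\frac14+\frac1{16}+\frac18)\gamma_m\le\gamma_{m+1}$. This proves (7).

*Step 2: summing over epochs.* During call $(m,j)$, (8) gives $g_{k_t}(x_t)\le\frac43(2^j\gamma_m+2H_m(x_t))$. Therefore

$$\bar g_t:=\mathbb E[g_{k_t}(x_t)\mid\mathcal F_{t-1}]\le4\cdot2^j\gamma_m.$$

That call lasts at most $Qn_{m,j}$ rounds. So epoch $m$ contributes at most $128Q\Gamma(m+2)^22^m$ to $\sum_t\bar g_t$.

Let $\bar m$ be the last epoch started. If $\bar m=0$, then $T\le96Q\Gamma$, and $\sum_t\bar g_t\le2T\le C\sqrt{Q\Gamma T}$. Otherwise call $(\bar m-1,0)$ was completed, so $32Q\Gamma(\bar m+1)4^{\bar m-1}\le T$. In particular $\bar m\le\ell$. In both cases,

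$$\sum_t\bar g_t\le C\ell^{3/2}\sqrt{Q\Gamma T}\le C\ell^3\sqrt{TD}.$$

*Step 3: concentration and tuning.* Gaps lie in $[0,2]$. By the Azuma–Hoeffding inequality, $R_T\le\sum_t\bar g_t+\sqrt{2T\ell}$, except with probability $e^{-\ell}\le\alpha/2$. Thus $R_T\le C\ell^3\sqrt{TD}$ with probability at least $1-\alpha$, and $R_T\le2T$ always.

For the first claim, take $s_k=s_k(\Delta)$ and choose $\Delta$ with $D\le2D^\star$. This uses only known quantities. Lemma 4 gives the stated bound.

For the second claim, take $\Delta=\sqrt d\max_{\mathcal T}\delta_k+T^{-1/2}$, with $s_k=0$ on $\mathcal T$ and $s_k=d$ elsewhere. Then

$$\sqrt{TD}\le C\Big(\sqrt{dT}+\sqrt d\,T\max_{\mathcal T}\delta_k+\sqrt{d|\mathcal N|T}\Big).$$

No candidate lists are formed. The menu at a context is computed by evaluating the stored ridge fits once, in order of epoch, so the running time is polynomial. □

### B.6 Two families of hard instances

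Put $p=d-1$. Contexts are vectors $z$ from a finite subset of the unit ball of $\mathbb R^p$, with $\phi(z)=(1,z)/\sqrt2$. Let

$$\mu_k=\tfrac38+\lambda(c_k-c_1)\in[\tfrac38,\tfrac58],\qquad q_k(z)=\mu_k+\langle\vartheta_k,z\rangle.$$

Then $u_k(z)$ equals $\langle\vartheta_k,z\rangle$ plus a common constant. Both families have $\|\vartheta_k\|^2\le\gamma^2d$ for a parameter $\gamma\le1/10$, so

$$\|\theta_k\|^2\le25/32+2\gamma^2d.\tag{9}$$

We check in B.7 that this is at most $S^2$.

Scores are conditionally independent Bernoulli variables with means in $[1/4,3/4]$. For such means, $\mathrm{KL}(\mathrm{Ber}(y)\,\|\,\mathrm{Ber}(y'))\le6(y-y')^2$.

Let $P^\circ$ put mass $1/2$ on $z=0$ and mass $1/(2p)$ on each basis vector $e_i$. For $(y,v)\in\mathbb R\times\mathbb R^p$,

$$\mathbb E_{P^\circ}\langle\phi,(y,v)\rangle^2=\frac1{4p}\sum_i\big(y^2+(y+v_i)^2\big)\ge\frac{y^2+\|v\|^2}{12p}.$$

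Both context laws below are at least $P^\circ/2$ as measures. Hence $\mathbb E[\phi\phi^\top]\succeq I/(24d)$.

The first family is the standard bandit construction, repeated on each coordinate.

**Lemma 10** (Coordinate instances). *Let $\mathcal H$ be a set of at least two levels, and let $0<\gamma\le\frac1{10}\min\{1,\sqrt{d|\mathcal H|/T}\}$. Suppose that $|\mathcal H|=2$, or that $\delta_k\ge\gamma$ for all $k\in\mathcal H$. Then every algorithm has $\mathbb ER_T\ge\gamma T/8$ on some instance of the above form that satisfies Assumption 1.*

*Proof.* Use the context law $P^\circ$. For $a\in(\mathcal H\cup\{0\})^p$, let $\vartheta_k=\gamma\sum_i\mathbf 1\{a_i=k\}e_i$. If $|\mathcal H|=2$, make the truncated scores unbiased. Otherwise give every truncated score of level $k$ the mean $\mu_k$. Either choice respects the bias bounds.

Fix $i$ and the other coordinates of $a$. Let $\mathbb P_k$ be the law of the interaction when $a_i=k$. Only rounds with context $e_i$ can distinguish $\mathbb P_k$ from $\mathbb P_0$, and each such round does so for at most two values of $k$. The chain rule gives

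$$\sum_{k\in\mathcal H}\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_k)\le6\gamma^2T/p.$$

Let $\pi_t(k)$ be the probability, given the past, that the algorithm plays $k$ if it sees $e_i$ in round $t$. By Pinsker's and Jensen's inequalities,

$$\frac1{|\mathcal H|}\sum_{k\in\mathcal H}\mathbb E_k\pi_t(k)\le\frac1{|\mathcal H|}+\sqrt{\frac{3\gamma^2T}{p|\mathcal H|}}\le\frac34.$$

At $e_i$, every level other than $a_i$ has gap $\gamma$. Averaging over $a\in\mathcal H^p$, the expected regret per round is at least $\sum_i\frac1{2p}\cdot\frac\gamma4=\gamma/8$. □

**Lemma 11** (Frame instances). *Put $\nu=16\log(dK)$. Let $n_1,\dots,n_K\ge0$ be integers with sum $N\ge1$, and let $0<\gamma\le\frac1{10}\min\{1,\sqrt{N/T}\}$. Suppose that*

$$\gamma\sqrt{\nu n_k/d}\le\min\{\gamma/2,\delta_k\}\qquad\text{for all }k.\tag{10}$$

*Then every algorithm has $\mathbb ER_T\ge\gamma T/32$ on some instance of the above form that satisfies Assumption 1.*

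*Proof.* *Step 1: geometry.* By (10), $n_k\le d/(4\nu)$, so $n_k\le p$ and $p\ge2$. Independently for each level, draw a uniformly random orthonormal family $z_{k,1},\dots,z_{k,n_k}$ in $\mathbb R^p$. For $\omega\in\{\pm1\}^N$, put $\vartheta_k=\gamma\sum_i\omega_{k,i}z_{k,i}$.

Call $\omega$ *admissible* if, for every $k$,

$$|\langle\vartheta_k,z\rangle|\le\gamma\sqrt{\nu n_k/d}\quad\text{for all }z\in\{e_1,\dots,e_p\}\cup\{z_{k',i}:k'\ne k\}.$$

For fixed $\omega$, the vector $\vartheta_k$ is uniform on the sphere of radius $\gamma\sqrt{n_k}$ and independent of these $z$. A uniform unit vector $u\in\mathbb R^p$ satisfies $\mathbb P(|\langle u,z\rangle|\ge y)\le2e^{-py^2/2}$ for each unit $z$ (Ball, 1997, Lemma 2.2). There are at most $2dK^2$ pairs $(k,z)$, and $p\ge d/2$. So $\omega$ is inadmissible with probability at most $4dK^2e^{-\nu/4}\le1/8$.

Fix families for which at most $1/8$ of all $\omega$ are inadmissible, and for which all the $z_{k,i}$ and $e_i$ are distinct. The latter holds almost surely. Let $P$ be the equal mixture of $P^\circ$ and the uniform law on the $N$ vectors $z_{k,i}$.

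*Step 2: scores.* For every $\omega$, admissible or not, define a law $\mathbb P_\omega$ as follows.

- A native score of level $k$ at $z$ has mean $\mu_k$ plus the projection of $\langle\vartheta_k,z\rangle$ onto $[-\gamma,\gamma]$.
- A truncated score of level $k$ has mean $\mu_k+\gamma\omega_{k,i}$ at $z_{k,i}$, and mean $\mu_k$ at all contexts outside level $k$'s family.

If $\omega$ is admissible, the projection has no effect on the support of $P$, and (10) bounds the bias by $\delta_k$. So each admissible $\omega$ defines a valid instance.

*Step 3: information.* Let $\omega^{k,i}$ be $\omega$ with the sign $(k,i)$ flipped. A round with context $z_t$ and action $k_t$ contributes at most

$$24\gamma^2\Big(\mathbf 1\{k_t=k\}\langle z_{k,i},z_t\rangle^2+\mathbf 1\{z_t=z_{k,i}\}\Big)$$

to the chain-rule expansion of $\mathrm{KL}(\mathbb P_\omega\,\|\,\mathbb P_{\omega^{k,i}})$. By Bessel's inequality, the sum of these contributions over $(k,i)$ is at most $48\gamma^2$. Pinsker's and Jensen's inequalities give, for every $\omega$,

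$$\frac1N\sum_{k,i}\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega^{k,i}})\le\sqrt{24\gamma^2T/N}\le\tfrac12.\tag{11}$$

*Step 4: regret.* We finish by Assouad's method. At the context $z_{k,i}$, call it a *mistake* to play $k$ when $\omega_{k,i}=-1$, or to play another level when $\omega_{k,i}=+1$. Given that this context arrives in round $t$, the mistake probabilities under $\omega$ and $\omega^{k,i}$ sum to at least $1-\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega^{k,i}})$. Each such context has mass $1/(2N)$. By (11), the expected number of mistakes, averaged over all $\omega$, is at least $T/8$.

For each $\omega$ this expected number is at most $T/2$. So inadmissible sign vectors contribute at most $T/16$ to the average, and some admissible $\omega$ has at least $T/16$ expected mistakes.

For that $\omega$, level $k$ has utility $\gamma\omega_{k,i}$ at $z_{k,i}$, relative to the common constant. Every other level has relative utility in $[-\gamma/2,\gamma/2]$ there. Each mistake therefore costs at least $\gamma/2$. □

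### B.7 Proof of Theorem 2

Set

$$\Delta^2=\frac{D^\star}{2T},\qquad s_k=s_k(\Delta),\qquad\gamma=\frac{\min\{1,\Delta\}}{40\sqrt\nu}.$$

By (3), $d+\sum_ks_k\ge D^\star-T\Delta^2=T\Delta^2$.

Also $D^\star\le d(K+1)$, so $\Delta^2\le dK/T$. The right side of (9) is then at most $25/32+\min\{d,d^2K/T\}/800$. This is at most $S^2$ under either hypothesis of the theorem.

*Case 1: $d\ge T\Delta^2/2$.* Here $\sqrt{2d/T}\ge\Delta$, so Lemma 10 applies to any two levels.

In the remaining cases, $\sum_ks_k\ge T\Delta^2/2>d$.

*Case 2: $d\le8\nu$.* Let $\mathcal H=\{k:s_k\ge1\}$. Since $s_k\le d$, we have $|\mathcal H|\ge2$ and $d|\mathcal H|\ge T\Delta^2/2$. For $k\in\mathcal H$ we have $\delta_k\ge\Delta/\sqrt d\ge\gamma$. So Lemma 10 applies.

*Case 3: $d>8\nu$.* Let $n_k=\lceil s_k/(8\nu)\rceil\le s_k$. Then

$$\frac{\nu n_k}d\le\frac18+\frac\nu d\le\frac14,\qquad\frac{\gamma^2\nu n_k}d\le\frac{\Delta^2s_k}d\le\delta_k^2,$$

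which is (10). Moreover $N\ge T\Delta^2/(16\nu)$, so $\gamma\le\frac1{10}\sqrt{N/T}$. So Lemma 11 applies.

In every case some instance has

$$\mathbb ER_T\ge\frac{\gamma T}{32}\ge\frac{c\,\min\{T,\sqrt{TD^\star}\}}{\sqrt{\log(dK)}}.$$

Within each family the context law is fixed, so it may be revealed to the algorithm. Lemma 4 completes the proof. □
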